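\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\Opt}{\mathrm{OPT}}
\newcommand{\Pack}{\textup{\textsc{Pack}}}

\title{Online Load Balancing on Uniform Machines\\ with Migration but without Slowdown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online load balancing on uniformly related machines with migration, jobs arrive one by one and a schedule with small maximum load has to be maintained. Earlier jobs may be reassigned, and the migration factor bounds the reassigned size relative to the arriving size. Since the machines have different speeds, a reassignment can make a job arbitrarily slower. We ask what migration can achieve if no job may ever be moved to a machine slower than its first one. We show that the optimal deterministic competitive ratio is exactly $2$ when the amount of migration is unlimited, and that it remains $2$ if jobs may be slowed down by any fixed factor. Our main result is a $(2+\eps)$-competitive algorithm without slowdown whose non-amortized migration factor is $O(\eps^{-3}\log^4(1/\eps))$. Even with arbitrary slowdown, the best previous ratios for a constant migration factor were $8/3+\eps$ (amortized) and $4+\eps$ (non-amortized). Finally, every deterministic $(2+\eps)$-competitive algorithm without slowdown needs migration factor $\Omega(\log(1/\eps))$, even amortized.
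\end{abstract}

\section{Introduction}

Consider $m$ machines with speeds $s_1,\dots,s_m$ and a sequence of jobs that arrive online and never depart. A job $j$ has a size $p_j>0$ and takes time $p_j/s_i$ on machine $i$. The load of a machine is the total time of its jobs. After each arrival an algorithm outputs a schedule of all jobs seen so far, and it is $c$-competitive if the maximum load is always at most $c$ times the optimum $\Opt$ for these jobs. A job \emph{migrates} if its machine differs in two consecutive schedules. The \emph{non-amortized migration factor} is at most $\mu$ if the arrival of a job $j$ always causes jobs of total size at most $\mu p_j$ to migrate. For the \emph{amortized} factor, this only has to hold in sum over every prefix of the input. All algorithms in this paper are deterministic.

Maack~\cite{Maa} showed that a constant migration factor improves the competitive ratio considerably. However, migration has a side effect here that it does not have on identical machines: it changes how long a job takes. For example, take two machines with speeds $1$ and $1/D$ for a large $D$, a job of size $1$, and then a sufficiently large job. The algorithms of~\cite{Maa} put the first job on the fast machine and then move it to the slow one, where it takes $D$ times as long. This leads to our question:
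\begin{quote}
\emph{What is the best competitive ratio if every job keeps at least the speed it was given on arrival?}
\end{quote}
Formally, the \emph{first machine} of a job is its machine in the first schedule that contains it. An algorithm has \emph{slowdown at most $D$} if a job whose first machine has speed $s$ is only ever placed on machines of speed at least $s/D$. For $D=1$ we speak of an algorithm \emph{without slowdown}. A job may still move to a faster machine and back again. A $c$-competitive algorithm without slowdown retains a guarantee that is automatic in the pure online setting: the time of each job is forever at most $c$ times the optimum at its own arrival.

\paragraph{Literature Review.}
Without migration, Aspnes et al.~\cite{AAFPW} obtained the ratio $8$ by doubling, and Berman et al.~\cite{BCK} improved it to about $5.828$. Recently, Chen and Xiao~\cite{CX} achieved about $4.857$ and proved a lower bound of $e$, superseding the bounds of $2$ in~\cite{ES} and about $2.564$ in~\cite{EbS}.

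The migration factor was introduced by Sanders et al.~\cite{SSS} for identical machines. They obtained the ratio $1+\eps$ with a non-amortized factor exponential in $1/\eps$, and Deppert et al.~\cite{DFMV} showed that exponential growth is necessary. For uniform machines, Maack~\cite{Maa} achieved $8/3+\eps$ with amortized and $4+\eps$ with non-amortized factor $O(1/\eps)$. He also observed that his approach cannot get below $2$. To our knowledge, these are the best published ratios with a factor independent of the instance. Brinkop et al.~\cite{BFJ} give approximation schemes in which either an additive error or the migration factor depends on the largest job size. In other cost models, Englert et al.~\cite{EMW} study uniform machines with reassignments only at the end of the input, and Krishnaswamy et al.~\cite{KLS} obtain $2+\eps$ on unrelated machines with logarithmic amortized recourse. We are not aware of earlier work on the slowdown of migrated jobs.

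The closest technical precursor is Lemma~3.2 of~\cite{CX}. For the analysis of a pure online algorithm, it constructs a fractional schedule with load at most $(\rho/\ln\rho)\Opt$ in which each job uses only machines where its time is at most $\rho$ times the optimum at its arrival. We use the same kind of restriction with $\rho=2$, but need integral schedules with load $2\,\Opt$.

\paragraph{Results.}
First, we determine the optimal ratio. With unlimited migration there is a polynomial-time $2$-competitive algorithm without slowdown, and for no fixed $D$ can an algorithm with slowdown at most $D$ do better (Theorem~\ref{thm:two}). Hence, the barrier of $2$ met in~\cite{Maa} can only be passed by slowing down some jobs by an unbounded factor.

Next, we reach the ratio $2+\eps$ without slowdown and with non-amortized migration factor $O(\eps^{-3}\log^4(1/\eps))$ (Theorem~\ref{thm:main}). This improves both ratios of~\cite{Maa} under a stronger requirement, although the migration factor is considerably larger.

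Finally, a $(2+\eps)$-competitive algorithm without slowdown needs an amortized factor of $\Omega(\log(1/\eps))$ (Theorem~\ref{thm:log}). So the $\eps$ in the second result cannot be removed.

\section{Algorithmic Framework}

We assume $s_1\ge\dots\ge s_m$, write $p(X)$ for the total size of a job set $X$, and denote the most recent job by $j^*$. We first explain where the ratio $2$ comes from. Then we introduce the notation and a packing procedure used by both of our algorithms.

\paragraph{Doubling in Hindsight.}
Consider the jobs that arrived while the optimum was in $(2^{-g-1}\Opt,\,2^{-g}\Opt]$. They have a schedule with maximum load at most $2^{-g}\Opt$, and in it each of them takes less than twice the optimum at its arrival. Stacking these schedules for $g=0,1,\dots$ gives load at most $2\,\Opt$. This is the geometric series of the doubling strategy~\cite{AAFPW}, except that the phases are redrawn after every arrival.

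This suggests giving each job, as its first machine, the slowest one on which it takes at most twice the current optimum. We then have to make room for it on that very machine, avoid computing optimal schedules, and limit the migration.

\paragraph{Ideas and Notation.}
The framework is parameterized by a partition of an initial segment of the machines into consecutive \emph{groups} $G_1,\dots,G_r$. The last machine of a group is its \emph{entrance}. Let $\sigma_h$ be the speed of the entrance of $G_h$, let $w_h$ be the total speed of $G_h$, and let $W_h=w_1+\dots+w_h$.

The \emph{guess} $T$ is the smallest number such that for every job $a$ seen so far there is an $h$ with
\begin{equation}\label{eq:guess}
p_a\le T\sigma_h\qquad\text{and}\qquad p(\{a' : p_{a'}\ge p_a\})\le TW_h .
\end{equation}
It is a maximum over $a$ of a minimum over $h$, so it is easy to compute, and it never decreases. If every machine forms its own group, it is the lower bound on $\Opt$ used in~\cite{BCK,CX}.

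Let $T_j$ be the guess just after the arrival of $j$, and let
\[
f(j)=\max\{h : p_j\le 2T_j\sigma_h\}.
\]
The groups $G_1,\dots,G_{f(j)}$ and their machines are \emph{allowed} for $j$. Our algorithms use the entrance of $G_{f(j)}$ as the first machine of $j$ and afterwards keep $j$ on allowed machines. Therefore they have no slowdown.

For a job set $X$ and an integer $g\ge0$, let $A_g(X)$ be the set of all $h$ such that some $a\in X$ satisfies $h\le f(a)$ and $p_a\le 2^{-g}T\sigma_h$. These sets are initial segments of $\{1,\dots,r\}$, and they shrink as $g$ grows. We define
\[
\Phi_z(X)=\sum_{g\ge0}\ \sum_{h\in A_g(X),\,h\le z}2^{-g}Tw_h
\qquad\text{and}\qquad \Phi(X)=\Phi_r(X).
\]
Intuitively, $\Phi(X)$ is the space that $X$ can use in the stacked schedules.

\paragraph{The Framework.}
The procedure $\Pack(Y,z,C)$ schedules a job set $Y$ on the initially empty groups $G_1,\dots,G_z$ with a load bound $C\ge 2T$. It is a variant of first fit decreasing.
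\begin{enumerate}
\item If $j^*\in Y$ and $f(j^*)\le z$, put $j^*$ on the entrance of $G_{f(j^*)}$. We then say that $j^*$ is \emph{pinned}.
\item Process the remaining jobs of $Y$ in non-increasing order of size. Put each on the last allowed machine of $G_1,\dots,G_z$ whose load then stays at most $C$. If there is none, fail.
\end{enumerate}

\paragraph{First Results.}
Since the guess never decreases, the newest job may go wherever a larger job may go:

\begin{remark}\label{rem:dom}
If $p_a\ge p_{j^*}$, then $f(a)\le f(j^*)$.
\end{remark}

The next lemma makes the stacking argument precise.

\begin{lemma}\label{lem:volume}
Every job set $X$ satisfies $p(X)\le\Phi(X)$. If $f(j^*)\in A_0(X)$, then even $p(X\cup\{j^*\})\le\Phi(X)$.
\end{lemma}

\begin{proof}
Let $Y=X$ for the first claim and $Y=X\cup\{j^*\}$ for the second. Split $Y$ into the sets $Y_g=\{a\in Y: 2^{-g-1}T<T_a\le2^{-g}T\}$. For a non-empty $Y_g$, let $a$ be a smallest job in it, and let $\tau\le 2^{-g}T$ be the guess just after its last job arrived. At that time, \eqref{eq:guess} provided an $h$ with $p_a\le\tau\sigma_h$ and $p(Y_g)\le\tau W_h$. Hence $p_a\le2^{-g}T\sigma_h\le2T_a\sigma_h$, and so $h\le f(a)$.

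If $a\in X$, this shows $h\in A_g(X)$. Otherwise $a=j^*$ and $g=0$, and $h\in A_0(X)$ follows from $h\le f(j^*)$. In both cases $p(Y_g)\le\sum_{h'\in A_g(X)}2^{-g}Tw_{h'}$. Summing over $g$ completes the proof.
\end{proof}

In particular, for every $h$ we have
\begin{equation}\label{eq:prefix}
p(\{a: f(a)\le h\})\le 2TW_h .
\end{equation}

Turning a volume bound into a schedule usually costs one extra job per machine. Here it costs nothing. If only large jobs compete for a machine, then the geometric series in $\Phi$ stops early, and its missing tail covers the wasted space.

\begin{lemma}\label{lem:pack}
If $p(X)\le\Phi_z(X)+(C-2T)W_z$ for all $X\subseteq Y$, then $\Pack(Y,z,C)$ does not fail.
\end{lemma}

\begin{proof}
Suppose that it fails, and consider only the machines of $G_1,\dots,G_z$. Let $P=\{j^*\}$ if $j^*$ is pinned, and $P=\emptyset$ otherwise. A job processed in step~2 \emph{passes} an allowed machine $i$ if it is put on a machine with smaller index or is the failing job. Let $X$ be the smallest set that contains the failing job and, together with any job $a$, all jobs outside $P$ that were on a machine when $a$ passed it.

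Let $i\in G_h$ be allowed for some job of $X$. Let $a$ be the last processed, and hence a smallest, among these jobs. Then $a$ passes $i$. Otherwise $a$ is on a machine $i'\ge i$, and it belongs to $X$ because a later job of $X$ passed $i'$. That job would be allowed on $i$, contrary to the choice of $a$. Consequently, the jobs of $X\cup P$ on $i$ have total size more than $Cs_i-p_a$.

Let $\phi_i=\sum_{g:\,h\in A_g(X)}2^{-g}Ts_i$. If this sum is non-empty, it equals $2Ts_i$ minus its last term, and the last term is at least $p_a$. If it is empty, we still have $p_a\le2Ts_i$, because $i$ is allowed for $a$. In both cases $\phi_i\le2Ts_i-p_a$. Therefore
\begin{equation}\label{eq:full}
\text{the jobs of $X\cup P$ on $i$ have total size more than }\phi_i+(C-2T)s_i .
\end{equation}
For a machine allowed for no job of $X$, set $\phi_i=0$. Then $\sum_i\phi_i=\Phi_z(X)$.

First assume that some $a\in X$ has $f(a)>z$. Then \eqref{eq:full} holds for all machines. If $j^*$ is pinned, Remark~\ref{rem:dom} gives $p_a<p_{j^*}$, so in any case $\Phi_z(X\cup P)=\Phi_z(X)$. Summing \eqref{eq:full} shows that $X\cup P$ violates the hypothesis.

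Otherwise $\Phi_z(X)=\Phi(X)$, and summing \eqref{eq:full} gives $p(X\cup P)>\Phi(X)$. By Lemma~\ref{lem:volume}, this is only possible if $j^*$ is pinned and $f(j^*)\notin A_0(X)$. But then $\phi_i=0$ for the machine of $j^*$. Summing over the other machines and adding the failing job gives $p(X)>\Phi(X)$, which contradicts Lemma~\ref{lem:volume}.
\end{proof}

\section{Results}

We now apply the framework with two different choices of groups. Single machines give the optimal ratio, and geometrically growing groups make it possible to bound the migration. Afterwards we show that this bound has to grow as the ratio approaches $2$.

\subsection{Unlimited Migration}

Let every machine form its own group. In an optimal schedule, all jobs of size at least $p_a$ are on machines $i$ with $p_a\le\Opt\cdot s_i$, so $T\le\Opt$. After each arrival we run $\Pack(Y,m,2T)$ on the set $Y$ of all jobs. By Lemmas~\ref{lem:volume} and~\ref{lem:pack} this succeeds, and $j^*$ is pinned. We obtain a $2$-competitive algorithm without slowdown.

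Two speeds suffice to see that the geometric series cannot be avoided.

\begin{lemma}\label{lem:lower}
For all $D\ge1$ and $c<2$, no algorithm with slowdown at most $D$ is $c$-competitive, regardless of its migration.
\end{lemma}

\begin{proof}
Choose positive integers $k$ and $n$ with $2k>D$ and $2-2^{1-n}>c$. There is one machine of speed $2k$, and there are $kn$ machines of speed $1$. In round $t=1,\dots,n$ we release $k$ jobs of size $2^{t+1}$. Throughout round $t$ we have $\Opt\le2^t$: put the jobs of this round on the fast machine and every earlier job on a slow machine of its own.

A job of round $t$ takes time $2^{t+1}>c\,\Opt$ on a slow machine. So a $c$-competitive algorithm must use the fast machine as its first machine, and the job can never leave because $2k>D$. The final load of the fast machine is $2^{n+1}-2>c\,2^n$, a contradiction.
\end{proof}

This gives our first result:

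\begin{theorem}\label{thm:two}
For every fixed $D\ge1$, the optimal competitive ratio of deterministic algorithms with slowdown at most $D$ and unlimited migration is exactly $2$. It is attained by a polynomial-time algorithm without slowdown.
\end{theorem}

\subsection{Non-amortized Approach}

The algorithm above may move every job in every step. To avoid this, we maintain a coarse \emph{plan} that assigns jobs to bins, roughly one for each term of $\Phi$. The plan is updated by a flow through a bounded number of bins. From the plan we derive a \emph{base schedule} on the actual machines. Lastly, we modify the base schedule so that every job starts on its entrance.

\paragraph{Parameters and Groups.}
Let $\eps=2^{-L}$ for an integer $L\ge4$. Let $N$ be the least positive integer with $N\ge(L+1)\bigl(1+\log_{1+\eps}(384N^3/\eps^2)\bigr)$, and set
\[
\delta=\frac{\eps}{4N},\qquad K=\frac{96N^2}{\eps}.
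\]
Then $1/\eps\le N=O(L^2/\eps)$ and $N\ge(L+1)(1+\log_{1+\eps}(K/\delta))$.

Let $G_1=\{1\}$, and let $G_h$ be the shortest run of subsequent machines with $w_h\ge\eps W_{h-1}$. Machines left over at the end are not used. A group $G_h$ with $h\ge2$ is a single machine or has $w_h<2\eps W_{h-1}$. Hence
\begin{equation}\label{eq:growth}
(1+\eps)W_{h-1}\le W_h\le2W_{h-1}.
\end{equation}
Moreover, $T\le(1+\eps)\Opt$. Indeed, for a job $a$ let $k$ be the last machine with $p_a\le\Opt\cdot s_k$, and let $G_h$ be the last group contained in $\{1,\dots,k\}$. Then $s_1+\dots+s_k\le(1+\eps)W_h$, so the value $(1+\eps)\Opt$ satisfies \eqref{eq:guess} with this $h$.

Let $H$ be the largest index with $\sigma_H>\delta W_H$. The union of $G_1,\dots,G_H$ is the \emph{head}, and every later group is a \emph{pool}. Since $W_h\le2w_h/\eps$ and $\delta\le\eps^2/4$, we have
\begin{equation}\label{eq:headpool}
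W_H<\sigma_H/\delta\le W_1/\delta,\qquad\text{and}\qquad \sigma_h\le\eps w_h\ \text{ for every pool }G_h .
\end{equation}

\paragraph{The Plan.}
Let $u=4\delta TW_H=\eps TW_H/N$. For the purposes of the plan only, an arriving job $j$ is cut into $\lceil p_j/u\rceil$ equal \emph{pieces}. Since $u$ never decreases, all pieces always have size at most $u$. A job $a$ is \emph{flexible} if $f(a)>H$. Such a job has $p_a\le2T_a\sigma_{H+1}\le4\delta T_aW_H$, so it consists of a single piece.

Each group $G_h$ has a \emph{bin} $b=(h,g)$ for every $g\in\{-1,0,\dots,L-1\}$. This bin \emph{admits} a job $a$, and its pieces, if $h\le f(a)$ and $p_a\le2^{-g}T\sigma_h$. In particular, $(h,-1)$ admits every job allowed on $G_h$. The \emph{capacity} of the bin is $\kappa_b=2^{-g}Tw_h$ for $g\ge0$ and $\kappa_b=3\eps Tw_h$ for $g=-1$. The pieces it admits have size at most $\lambda_b=\min\{u,2^{-g}T\sigma_h\}$.

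The bins of $G_h$ have total capacity $(2+\eps)Tw_h$. For a non-empty job set $X$, let $\kappa_z(X)$ be the total capacity of the bins in $G_1,\dots,G_z$ that admit some job of $X$. Since $\sum_{g\ge L}2^{-g}=2\eps$, we have
\begin{equation}\label{eq:cap}
\Phi_z(X)+\eps TW_k\le\kappa_z(X)\le\Phi_z(X)+3\eps TW_k,
\qquad k=\min\Bigl\{z,\max_{a\in X}f(a)\Bigr\}.
\end{equation}

In addition to its bins, each pool has a \emph{reserve}. A \emph{plan} puts every piece into a bin that admits it or into the reserve of a pool allowed for its job. It is \emph{valid} if
\begin{itemize}
\item the content $v_b$ of each bin $b$, that is, the total size of its pieces, is at most $\kappa_b+\lambda_b$, and
\item the content of the reserve of each pool $G_h$ is at most $3\eps Tw_h$.
\end{itemize}
A valid plan stays valid when $T$ grows. The purpose of the reserves is to cut off long chains of displacements.

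We use the rounding theorem of Shmoys and Tardos~\cite{ST} in the following form. \emph{Given a fractional assignment of items with sizes to locations, and a cost for each item--location pair, one can compute in polynomial time an integral assignment of no larger cost that uses only pairs from the support, and in which the content of each location exceeds its fractional content by at most the size of the largest item fractionally assigned to it.}

\begin{lemma}\label{lem:plan}
A valid plan can be maintained such that, at the arrival of $j^*$, the new and the relocated pieces have size at most $2p_{j^*}$ each and at most $3N^2p_{j^*}$ in total.
\end{lemma}

\begin{proof}
We insert the pieces of $j^*$ one at a time. Let $e$ be such a piece and let $p$ be its size. Let $f=f(j^*)$, and let $z$ be the largest index with $W_z\le KW_f$. The \emph{window} consists of the bins of all groups $G_h$ with $\delta W_f<W_h\le KW_f$. By \eqref{eq:growth} it has at most $N$ bins.

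The piece $e$ and the pieces of size at most $2p$ in the window are \emph{movable}. The other pieces in the window are \emph{fixed}. If $j^*$ has several pieces, then $2p>u$ and no piece is fixed. Otherwise every fixed piece belongs to a job $a$ larger than $j^*$. By Remark~\ref{rem:dom}, we then have $f(a)\le f$, and every bin that admits $a$ also admits $e$.

\medskip\noindent\emph{The network.}
For each bin $b$ of the window, let $d_b=\min\{2p,\lambda_b\}$ and define the target $t_b=\max\{\kappa_b,v_b-d_b\}$. Let $x_b=\max\{0,v_b-t_b\}\le2p$ and $y_b=\max\{0,t_b-v_b\}$. The nodes of the network are a source, a sink, the bins of the window, and the movable pieces. There are arcs
\begin{itemize}
\item from the source to $e$ with capacity $p$, and to each bin $b$ with capacity $x_b$;
\item from each bin $b$ to the sink with capacity $y_b$, and to each movable piece in $b$ with capacity equal to the size of the piece;
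\item from each movable piece to each bin that admits it, and to the sink if its job $a$ has $f(a)>z$, all with infinite capacity.
\end{itemize}
Take a maximum flow that is a sum of flows along simple source--sink paths. Let $R$ be the set of nodes reachable from the source in its residual network.

We claim that $e\notin R$. Suppose otherwise. Let $B$ be the set of bins in $R$, and let $X$ be the set of jobs that have a piece in $R$ or a fixed piece in a bin of $B$. For $b\in B$, let $o_b$ be the total size of the movable pieces in $b$ that are not in $R$. The capacity of the cut $R$ equals the flow value, so
\[
\sum_{b\notin B}x_b+\sum_{b\in B}(y_b+o_b)\le p+\sum_bx_b .
\]
Since $y_b-x_b=t_b-v_b$, this yields
\[
\sum_{b\in B}\kappa_b\le\sum_{b\in B}t_b\le p+\sum_{b\in B}(v_b-o_b)\le p(X).
\]
No infinite arc leaves $R$. Together with the observation on fixed pieces, this shows that all $a\in X$ have $f(a)\le z$, and that $B$ contains every bin of the window that admits a job of $X$. The bins preceding the window have total capacity at most $3\delta TW_f$. Since $j^*\in X$, inequality \eqref{eq:cap} gives
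\[
\sum_{b\in B}\kappa_b\ge\Phi(X)+(\eps-3\delta)TW_f>\Phi(X).
\]
This contradicts Lemma~\ref{lem:volume} and proves the claim.

\medskip\noindent\emph{Moving the pieces.}
Keep only the flow paths whose second node is outside $R$. They saturate all arcs from the source to nodes outside $R$. They never return to $R$, because arcs entering $R$ carry no flow. We read them as a fractional reassignment of the movable pieces, where flow from a piece to the sink goes to an extra location called \emph{retired}. The piece $e$ is assigned completely, the bins in $R$ are untouched, and every other bin $b$ ends with content at most $v_b-x_b+y_b=t_b$.

The flow value is at most $(2N+1)p$, and each path visits at most $N+1$ pieces. So the reassigned size, including $e$, is at most $3N^2p$. We round the assignment of the movable pieces with the theorem of Shmoys and Tardos, where a piece costs its size unless it stays in its bin. The reassigned size is still at most $3N^2p$, and the bins in $R$ are unchanged. Every other bin of the window has content at most
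\[
t_b+d_b=\max\{\kappa_b+d_b,\,v_b\}\le\kappa_b+\lambda_b .
\]

\medskip\noindent\emph{The retired pieces.}
If a piece is retired, then $z<r$, so $W_z>KW_f/2$ by \eqref{eq:growth}. Let $Z$ be the set of groups $G_h$ with $KW_f/4<W_h\le KW_f$. Their total speed exceeds $KW_f/4$. They are all allowed for the retired jobs, and they are pools by \eqref{eq:headpool} and $K/4\ge1/\delta$. We put the retired pieces, one after another, into the reserve of a pool $G_h\in Z$ whose reserve currently holds at most $\eps Tw_h$. Such a piece has size at most $2T\sigma_h\le2\eps Tw_h$, so the plan stays valid.

It remains to show that such a pool always exists. Every piece in a reserve of $Z$ was retired at the arrival of a job $j$ with $KW_{f(j)}/4<KW_f$. By \eqref{eq:prefix}, these jobs $j$ have total size at most $8TW_f$. Hence the reserves of $Z$ hold at most $24N^2TW_f=\eps T\cdot KW_f/4$ in total, and averaging gives the required pool.
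\end{proof}

\paragraph{The Base Schedule.}
A job \emph{belongs} to a pool if the plan puts it into a bin or the reserve of that pool. Otherwise all its pieces are in bins of the head, and it belongs to the head. Only flexible jobs can change where they belong. A \emph{base schedule} places each job on an allowed machine of the head or pool to which it belongs, and leaves the entrances of the pools empty.

\begin{lemma}\label{lem:base}
A base schedule can be maintained with non-amortized migration factor $24N^2/\eps$ such that the loads are at most $(2+4\eps)T$ in the head and at most $(2+13\eps)T$ in the pools. If $f(j^*)\le H$ and $p_{j^*}>\eps T\sigma_H$, then $j^*$ is placed on the entrance of $G_{f(j^*)}$.
\end{lemma}

\begin{proof}
After updating the plan, we remove the jobs that now belong elsewhere. These jobs and $j^*$ have to be inserted. By Lemma~\ref{lem:plan}, their total size is at most $3N^2p_{j^*}$.

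\medskip\noindent\emph{Pools.}
The \emph{rank} of a job $a$ that belongs to a pool $G_h$ is the largest $g\in\{-1,\dots,L\}$ with $p_a\le2^{-g}T\sigma_h$. The jobs of rank at most $g$ lie in the reserve or in bins $(h,g')$ with $g'\le g$. The values $\lambda_b$ of the pool sum to at most $4T\sigma_h\le4\eps Tw_h$. Hence these jobs have total size at most $(2-2^{-g}+10\eps)Tw_h$. The machines other than the entrance have total speed at least $(1-\eps)w_h$. So on one of them, the jobs of rank at most $g$ cause a load of at most
\[
\frac{2-2^{-g}+10\eps}{1-\eps}\,T\le(2-2^{-g}+13\eps)T .
\]

To insert a job $a$ of rank $g$, we put it on such a machine, which adds load at most $2^{-g}T$. We then remove jobs of larger rank from this machine, one at a time, until its load is at most $(2+13\eps)T$. The removed jobs are inserted in the same way. We always continue with a pending job of least rank, so no job is inserted twice.

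The jobs removed for $a$ have total size less than $2p_a$: the last one is smaller than $a$, and so are all earlier ones together. There are $L+2$ ranks, so inserting $a$ moves total size less than $2^{L+2}p_a=4p_a/\eps$. Over all pools, the migration is at most $12N^2p_{j^*}/\eps$.

\medskip\noindent\emph{The head.}
By \eqref{eq:growth} and \eqref{eq:headpool}, the head has at most $N$ bins. Their values $\lambda_b$ therefore sum to at most $Nu=\eps TW_H$. So the set $Y$ of jobs belonging to the head has total size at most $(2+2\eps)TW_H$.

Suppose that $p_{j^*}\le\eps T\sigma_H$. Each job to be inserted is flexible or equal to $j^*$, so it is allowed on the whole head. Its size is at most $2\eps T\sigma_H$. We put it on a least loaded machine of the head, whose load becomes at most $(2+4\eps)T$. This moves total size at most $3N^2p_{j^*}$.

Now suppose that $p_{j^*}>\eps T\sigma_H$. By \eqref{eq:cap} and the validity of the plan, every $X\subseteq Y$ satisfies $p(X)\le\Phi_H(X)+4\eps TW_H$. So by Lemma~\ref{lem:pack} we can rebuild the head with $\Pack(Y,H,(2+4\eps)T)$. This pins $j^*$ if $f(j^*)\le H$. By \eqref{eq:headpool}, the migration is at most
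\[
3TW_H<\frac{3p_{j^*}}{\eps\delta}=\frac{12Np_{j^*}}{\eps^2}\le\frac{12N^2p_{j^*}}{\eps}.\qedhere
\]
\end{proof}

\paragraph{The First Machine.}
If $j^*$ is not pinned, then either $G_{f(j^*)}$ is a pool, or $f(j^*)=H$ and $p_{j^*}\le\eps T\sigma_H$. In these cases we let $j^*$ \emph{wait} on the entrance of $G_{f(j^*)}$. We cannot simply move it away at the next arrival, because the next job may be too small to pay for this. Instead, when $j^*$ starts to wait, all earlier jobs of size at most $p_{j^*}/\eps$ that wait on the same machine stop waiting for good. The schedule we output is the base schedule, except that waiting jobs are on their entrances. Every job thus has the intended first machine and stays on allowed machines.

The sizes of the jobs waiting on one machine decrease by a factor of more than $1/\eps$ from each job to the next. So any subset of them has total size at most $1/(1-\eps)$ times that of its largest member. Consequently, the jobs that stop waiting add at most $2p_{j^*}/\eps$ to the migration. Moreover, waiting jobs cause load at most $2T/(1-\eps)\le(2+3\eps)T$ on the otherwise empty entrance of a pool, and additional load at most $2\eps T$ on the entrance of $G_H$.

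Altogether, the maximum load is at most
\[
(2+13\eps)T\le(2+13\eps)(1+\eps)\Opt\le(2+16\eps)\Opt ,
\]
and the migration factor is at most $(24N^2+2)/\eps=O(L^4/\eps^3)$. A job has at most $N/\eps$ pieces, since its size is at most $Ts_1$, and each piece needs one maximum flow and one rounding. Rescaling $\eps$ gives the main result:

\begin{theorem}\label{thm:main}
For each $\eps\in(0,1/2]$, there is a deterministic algorithm without slowdown that has competitive ratio $2+\eps$ and non-amortized migration factor $O(\eps^{-3}\log^4(1/\eps))$. Its running time is polynomial in the input length and $1/\eps$.
\end{theorem}

\subsection{A Lower Bound on the Migration}

It remains to ask whether the ratio $2$ itself is possible with a constant migration factor. We use the geometric instance of Epstein and Sgall~\cite{ES}. On it, an algorithm without slowdown and with ratio close to $2$ has to keep the fast machines almost completely full. When the optimum grows by a small amount $\theta$, most of these machines must gain about $\theta$, but only few of them receive a new job. This forces migration at every scale $\theta$.

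\begin{lemma}\label{lem:log}
Let $\eps=2^{-L}$ for an integer $L\ge10$. Every $(2+\eps)$-competitive algorithm without slowdown has amortized migration factor at least $(L-9)/96$.
\end{lemma}

\begin{proof}
Let $c=2+\eps$, $M=1/\eps$, and $x=1/(1-\eps)$. Choose an integer $t_0$ with $x^{t_0}\ge M$, and let $m=t_0+M/2$. The machines have speeds $s_i=x^{1-i}$, and jobs of sizes $p_t=x^{t-t_0}$ arrive for $t=1,\dots,m$. After $t$ arrivals we have $\Opt=p_t$, attained by putting the $i$-th largest job on machine $i$. For $t\ge t_0$ we have $1\le p_t\le2$.

The first machine of every job has speed at least $1/c$. So all jobs always stay on the set $F$ of machines with speed at least $1/c$. We have $|F|\ge M/2$ and
\[
c\sum_{i\in F}s_i=cM\bigl(1-(1-\eps)^{|F|}\bigr)\le M(c-1+\eps)=M+2 .
\]
After $t$ arrivals, machine $i$ may hold total size at most $cp_ts_i$. We call the unused part its \emph{free space}. The jobs have total size $M(p_t-x^{-t_0})\ge Mp_t-1$. Hence the total free space on $F$ is at most $2p_t+1\le5$.

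Fix a power of two $d$ with $64\le d\le M/16$, let $\theta=d\eps$, and give each job $a$ the weight $\min\{\theta,p_a\}$. Split the last $M/2$ arrivals into blocks of $d$. During a block, $p_t$ grows by at least $\theta$, and so does $cp_ts_i$ for every $i\in F$. Consider the jobs that are on $i$ after the block but were not on $i$ before it. Their total size, and hence also their total weight, is at least $\theta$ minus the final free space of $i$. Summed over $F$, this weight is at least $d/2-5\ge3d/8$.

The $d$ new jobs have total weight at most $d\theta\le d/16$. The jobs smaller than $\theta/16$ have total size at most $M\theta/16=d/16$. So the jobs of size at least $\theta/16$ that migrate during the block have total weight at least $d/4$. Over all blocks, migrations of such jobs have total weight at least $M/8$.

Now sum over the $L-9$ choices of $d$. One migration of a job of size $p$ contributes at most $2p$ in total for the values $\theta\le p$. It contributes $p$ for each of the at most four values $\theta\in(p,16p]$, and nothing for larger values. Hence the total migrated size is at least $(L-9)M/48$, while all jobs together have size at most $2M$.
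\end{proof}

A $2$-competitive algorithm is $(2+\eps)$-competitive for every $\eps$, so we obtain the last result:

\begin{theorem}\label{thm:log}
Every deterministic $(2+\eps)$-competitive algorithm without slowdown has amortized migration factor $\Omega(\log(1/\eps))$ as $\eps\to0$. In particular, no such algorithm attains the ratio $2$ with a migration factor independent of the instance.
\end{theorem}

\section{Conclusion}

For deterministic algorithms without slowdown the optimal ratio is $2$, and constant migration factors approach this value but do not reach it. Several questions remain. The migration factor needed for the ratio $2+\eps$ lies between $\Omega(\log(1/\eps))$ and $O(\eps^{-3}\log^4(1/\eps))$. We have not optimized the upper bound, and a factor as small as those in~\cite{Maa} would be desirable. Next, one could require every single move to lead to a machine at least as fast as the current one. Our algorithms do not meet this stricter requirement, since they may take back an upgrade. Lastly, our lower bounds concern deterministic algorithms, and we do not know whether randomization gives a ratio below $2$ without slowdown.

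\end{document}
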